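# REPRESENTATION AND DUALITY THEOREMS FOR CONVEX FUNCTIONALS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bolza functional can be convex although its Lagrangian is not jointly convex in state and velocity, as Rockafellar's duality theory requires. We study how far such functionals can be brought within that theory, for finite Lagrangians and separated endpoint costs. With one state variable, every convex functional with locally summably bounded Carathéodory data can be rewritten with convex integrands, one of them integrated against a singular measure. With any number of variables, a strongly convex functional with $C^2$ data is, under bounds on state and velocity, the projection of a jointly convex problem with finitely many extra states. The same construction gives exact duality for nonconvex $C^2$ problems at an interior global minimum with quadratic growth. With two or more variables, the number of extra states has no bound in terms of the dimension, and for some smooth, strictly convex functionals no finite number suffices.

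**Introduction.** Rockafellar [10] obtained existence theorems, a dual problem, and necessary and sufficient conditions for problems of Bolza whose Lagrangian $L(t,x,v)$ is convex in the pair $(x,v)$. He also suggested that a theory of convexified problems might carry these results further. Joint convexity, however, is a property of the formula for a functional. Adding a total derivative to $L$, and compensating in the endpoint cost, can create or destroy it without changing any value of the functional. One is therefore led to ask whether every Bolza functional that is convex as a function of the arc comes from a jointly convex problem.

For quadratic Lagrangians the classical answer is given by the Riccati equation, whose solution supplies the missing total derivative [8]. Dacorogna [2] found necessary and sufficient conditions for convexity of the functional for the scalar Lagrangians $a(x)v^{2k}$ and $g(x)+h(v)$; see also [3]. In finite dimensions, Griewank and Toint [4] studied when a sum of terms can be made locally convex term by term by shifting quadratic forms. We know of no earlier answer for general nonlinear Lagrangians.

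The answer found here has three parts. For one state variable, a generalized total derivative always suffices, and no differentiability is needed (Theorem 1). For several variables it does not suffice. But if the data are $C^2$ and the functional is strongly convex, then on bounded sets joint convexity is restored by adjoining finitely many state variables (Theorem 2). Their number may have to be arbitrarily large, already for arcs in the plane, and strong convexity cannot be weakened to strict convexity (Theorem 3).

Theorem 2 also applies to nonconvex problems. These are known to have an exact dual whose unknown is a subsolution of the Hamilton–Jacobi equation [12], and polynomial subsolutions give values that converge as the degree tends to infinity [6]. Quadratic subsolutions certify local optimality [1]. We use the moment construction of [6], in the state variable only. What is new is that a finite degree is *exact* at an interior global minimum with quadratic growth, and that one degree serves all arcs of a strongly convex functional at once. The dual is then itself a problem of Bolza.

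Theorems 2 and 3 have analogues in semidefinite programming, due to Helton and Nie [5], Nie [7], and Scheiderer [11]. Those results are not used. The idea of excluding a lifted representation by a rank argument goes back to Yannakakis [13].

The plan of the paper follows the statements in §1.

## 1. Statement of the main theorems

Fix $T>0$. An *arc* is an absolutely continuous function on $[0,T]$. On the Lipschitz arcs in $R^n$ we consider

$$\Phi(x)=l_0(x(0))+l_T(x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt, \tag{1.1}$$

where $l_0$, $l_T$ and $L$ are finite.

A *jointly convex problem* is given by a functional

$$\Phi_{\tilde l,\tilde L}(z)=\tilde l(z(0),z(T))+\int_0^T\tilde L(t,z(t),\dot z(t))\,dt$$

satisfying conditions (A) and (B) of [10]. That is, $\tilde l$ and $\tilde L(t,\cdot,\cdot)$ are proper, lower semicontinuous and convex, and $\tilde L$ is measurable. The integral is $+\infty$ unless the positive part of the integrand is summable.

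We say that $\Phi$ has a *convex representation with $N$ extra states* on a set of arcs if there is a jointly convex problem in $R^{n+N}$ such that, on this set,

$$\Phi(x)=\inf\{\Phi_{\tilde l,\tilde L}(x,z)\mid z\text{ an arc in }R^N\}. \tag{1.2}$$

Correction by a total derivative falls under the case $N=0$.

An integrand is called *Carathéodory* if it is finite, measurable in $t$, continuous in the other variables, and bounded on each bounded set of these variables by a summable function of $t$.

**THEOREM 1.** *Let $n=1$, let $L$ be Carathéodory, and let $l_0,l_T$ be continuous. Then $\Phi$ is convex on the Lipschitz arcs if and only if*

$$\Phi(x)=\int_0^T\hat L(t,x(t),\dot x(t))\,dt+\int_{[0,T]}g(t,x(t))\,d\mu(t) \tag{1.3}$$

*for all such arcs. Here $\mu$ is a finite measure singular to Lebesgue measure, $\hat L$ and $g$ are Carathéodory for the respective measures, and $\hat L(t,\cdot,\cdot)$ and $g(t,\cdot)$ are convex.*

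The measure $\mu$ carries the endpoint costs. It also accounts for examples such as $L=|v|-xv\,1_{\{t>T/2\}}$, $l_0=0$, $l_T=x^2/2$, where $\Phi(x)=\int|\dot x|\,dt+x(T/2)^2/2$.

A change of clock removes $\mu$. Let $t(\theta)$ be the generalized inverse of $t\mapsto t+\mu[0,t]$, so that $t'(\theta)\in\{0,1\}$ almost everywhere. Use $\hat L$ where $t'=1$, and use $g$ with the constraint $v=0$ where $t'=0$. Then (1.3) becomes a jointly convex problem with one state variable.

Now let $n$ be arbitrary, and assume:

(S) *The functions $l_0,l_T$ are $C^2$, and $L$ is continuous together with its first and second derivatives in $(x,v)$.*

Fix nonempty compact convex sets $X,V\subset R^n$ with $0\in V$, and a number $\rho>0$. Let $X_\rho,V_\rho$ be their closed $\rho$-neighborhoods. Denote by $\mathcal A$ the set of arcs with $(x,\dot x)\in X\times V$ almost everywhere, and by $\mathcal A_\rho$ the corresponding set for $X_\rho\times V_\rho$. Put

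$$\|h\|^2=|h(0)|^2+|h(T)|^2+\int_0^T(|h|^2+|\dot h|^2)\,dt.$$

We call $\Phi$ *strongly convex* if $\Phi-\delta\|\cdot\|^2$ is convex for some $\delta>0$.

For $d\ge1$, let $\zeta(\xi)$ be the vector of all monomials in $\xi\in R^n$ of degrees $1$ to $d$. Let $P$ be the coordinate projection with $P\zeta(\xi)=\xi$. Define

$$L_d(t,z,w)=\min\Big\{\int L(t,\xi,v)\,d\nu\ \Big|\ \int\zeta(\xi)\,d\nu=z,\ \int D\zeta(\xi)v\,d\nu=w\Big\}, \tag{1.4}$$

where $\nu$ ranges over the probability measures on $X\times V$ and $\min\varnothing=+\infty$. Similarly, let $l_d(c_0,c_T)$ be the minimum of $\int l_0\,d\nu_0+\int l_T\,d\nu_T$ over probability measures on $X$ with $\int\zeta\,d\nu_0=c_0$ and $\int\zeta\,d\nu_T=c_T$.

By compactness, $\Phi_d=\Phi_{l_d,L_d}$ is a jointly convex problem. If $\Phi_d(z)$ is finite, then $Pz\in\mathcal A$. The dual problem, in the sense of [10], is to minimize over arcs $\pi$ the functional

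$$\Phi^d(\pi)=m_d(\pi(0),\pi(T))+\int_0^T M_d(t,\pi,\dot\pi)\,dt,$$

where

$$M_d(t,\pi,s)=\max_{X\times V}\{\langle s,\zeta(\xi)\rangle+\langle\pi,D\zeta(\xi)v\rangle-L(t,\xi,v)\},$$

$$m_d(\pi_0,\pi_T)=\max_X\{\langle\pi_0,\zeta\rangle-l_0\}+\max_X\{-\langle\pi_T,\zeta\rangle-l_T\}.$$

**THEOREM 2.** *Assume* (S). *For each $\delta>0$ there is a degree $d$ with the following property. Let $x\in\mathcal A$ be any arc such that*

$$\Phi(y)\ge\Phi(x)+\Phi'(x)(y-x)+\delta\|y-x\|^2\quad\text{for all }y\in\mathcal A_\rho. \tag{1.5}$$

*Then for every arc $z$,*

$$\Phi_d(z)\ge\Phi(x)+\Phi'(x)(Pz-x)+\tfrac{\delta}{5}\|Pz-x\|^2, \tag{1.6}$$

*with equality for $z=\zeta(x)$. The degree depends only on $\delta,\rho,T,X,V$, and on bounds and moduli of continuity for the second derivatives of the data over $X_\rho\times V_\rho$.*

**COROLLARY 1.** *If* (S) *holds and $\Phi$ is strongly convex on $\mathcal A_\rho$, then for some $d$,*

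$$\Phi(x)=\min\{\Phi_d(z)\mid Pz=x\}\quad\text{for all }x\in\mathcal A. \tag{1.7}$$

*Thus $\Phi$ has a convex representation on $\mathcal A$ with finitely many extra states. Moreover, $\min_{\mathcal A}\Phi=-\inf\Phi^d$.*

Since (1.7) is an identity, it survives the addition of jointly convex costs and constraints on $x$ to both sides.

**COROLLARY 2.** *Assume* (S), *but no convexity. Suppose $x\in\mathcal A$ satisfies $\Phi(y)\ge\Phi(x)+\delta\|y-x\|^2$ for some $\delta>0$ and all $y\in\mathcal A_\rho$. Then for some $d$,*

$$\Phi(x)=\min\Phi_d=-\min\Phi^d.$$

*Every minimizer $z$ of $\Phi_d$ has $Pz=x$, and $\Phi^d$ has a Lipschitz minimizer.*

The last theorem marks the limits of the first two.

**THEOREM 3.** *Let $n\ge2$ and $l_0=l_T=0$, and let $\mathcal B$ be the set of arcs with $|x|\le1$ and $|\dot x|\le1$.*

(a) *For each $N$ there is a $C^\infty$ Lagrangian such that $\Phi$ is strongly convex on the Lipschitz arcs, but has no convex representation on $\mathcal B$ with $N$ extra states.*

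(b) *There is a $C^\infty$ Lagrangian such that $\Phi$ is strictly convex on the Lipschitz arcs, but has no convex representation on $\mathcal B$ with any finite number of extra states.*

The three theorems are proved in §§2, 3 and 4, which are independent of one another. Fixed endpoints and multiple integrals are discussed in §5.

## 2. One state variable

For continuous functions on $R$, write $f\preceq g$ if $g-f$ is convex. This order is preserved by affine changes of variable. The following fact is where dimension one enters.

**LEMMA 1.** *A nonempty family of continuous functions on $R$ that has a lower bound for $\preceq$ has a greatest lower bound.*

**Proof.** Let $f_0$ be a lower bound. For $\varphi$ in the family, $(\varphi-f_0)''$ is a nonnegative Radon measure. These measures have an infimum $\omega\ge0$ in the lattice of signed Radon measures. Let $S$ be $f_0$ plus a convex function with second derivative $\omega$. Then $S$ is a lower bound.

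If $f$ is any lower bound, then $(f-f_0)''=(\varphi-f_0)''-(\varphi-f)''$ is a signed Radon measure lying below every $(\varphi-f_0)''$. It therefore lies below $\omega$, so $f\preceq S$. ∎

**PROPOSITION 1.** *Under the hypotheses of Theorem 1, suppose $\Phi$ is convex. Then there is a function $S(t,\xi)$, continuous in $\xi$, such that $l_0+S(0,\cdot)$ and $l_T-S(T,\cdot)$ are convex and*

$$\Psi_{s,t}(x)=\int_s^tL(r,x,\dot x)\,dr+S(t,x(t))-S(s,x(s)) \tag{2.1}$$

*is convex on the Lipschitz arcs whenever $0\le s<t\le T$.*

**Proof.** A *future line* at time $t$ is a family $x_\xi=a+\xi h$, $\xi\in R$, of Lipschitz arcs on $[t,T]$ with $x_\xi(t)=\xi$. Its cost is

$$\varphi(\xi)=\int_t^TL(r,x_\xi,\dot x_\xi)\,dr+l_T(x_\xi(T)).$$

*Past lines* on $[0,t]$ and their costs $\psi$, which include $l_0$, are defined likewise. A past line and a future line at time $t$ join to form a line of arcs on $[0,T]$. Hence $-\psi\preceq\varphi$.

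Let $S(t,\cdot)$ be a greatest lower bound of the costs of all future lines at time $t$. Then

$$-\psi\preceq S(t,\cdot)\preceq\varphi \tag{2.2}$$

for all past and future costs. At $t=0$ and $t=T$ this gives the assertions about $l_0$ and $l_T$.

It remains to show that $\Psi_{s,t}$ is convex along each line $x+\lambda h$ of arcs on $[s,t]$. Let $F$ denote the integral in (2.1) along this line.

Suppose first that $h(s)\ne0$ and $h(t)\ne0$. Parametrize the line by the position $\xi$ at time $s$. The position at time $t$ is then an affine bijection $\alpha(\xi)$. Our line followed by any future line at $t$ is a future line at $s$, so $S(s,\cdot)\preceq F+\varphi\circ\alpha$. Thus $(S(s,\cdot)-F)\circ\alpha^{-1}$ is a lower bound of the future costs at $t$, and it lies below $S(t,\cdot)$. This is the required convexity.

If $h(s)\neq0=h(t)$, prolong the line to $[s,T]$ by a fixed arc and use the right side of (2.2) at time $s$. If $h(s)=0\ne h(t)$, prolong it to $[0,t]$ and use the left side at time $t$. If both values vanish, prolong it in both directions and use the convexity of $\Phi$. ∎

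**Proof of Theorem 1.** Sufficiency is clear. For necessity, take $S$ from Proposition 1. We must differentiate (2.1) in time.

*Step 1: variation of $S$ in time.* Put

$$G(t,\xi)=S(t,\xi)+\int_0^tL(r,\xi,0)\,dr.$$

Subtracting an affine function from each $S(t,\cdot)$, we may assume $G(t,0)=G(t,1)=0$. Restricting (2.1) to constant arcs shows that $G(t,\cdot)-G(s,\cdot)$ is convex for $s<t$. This difference vanishes at $0$ and $1$, so it is nonpositive on $[0,1]$ and nonnegative elsewhere. Hence $G(\cdot,\xi)$ is monotone for each $\xi$, and $S$ is bounded on bounded sets.

For $t<T$, replace $G(t,\cdot)$ by $G(t+,\cdot)$, and change $S$ accordingly. The limit is locally uniform because the differences are convex, so the conclusions of Proposition 1 persist.

Choose a finite measure $\nu$ with respect to which all the measures $dG(\cdot,\xi)$, $\xi$ rational, are absolutely continuous. For $\nu$-almost every $t$, their densities $g(t,\xi)$ are convex in the rational variable $\xi$. They extend to a convex integrand with

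$$G(t,\xi)=G(0,\xi)+\int_{(0,t]}g(r,\xi)\,d\nu(r). \tag{2.3}$$

This integrand is Carathéodory for $\nu$, since a convex function is bounded on an interval in terms of finitely many of its values. Write $\nu=a(t)\,dt+\mu$ with $\mu$ singular, and set

$$B(t,\xi,v)=L(t,\xi,v)-L(t,\xi,0)+a(t)g(t,\xi).$$

Then $B$ is Carathéodory.

*Step 2: smoothing.* Let a superscript $\varepsilon$ denote convolution in $\xi$ with a nonnegative, compactly supported mollifier, with $\varepsilon\to0$ along a sequence. The functional $\Psi^\varepsilon_{s,t}$ formed from $L^\varepsilon$ and $S^\varepsilon$ is an average of translates of $\Psi_{s,t}$, so it is convex. By (2.3) and Fubini's theorem,

$$\Psi_{s,t}^\varepsilon(x)=\int_s^t\hat L_\varepsilon(r,x,\dot x)\,dr+\int_{(s,t]}g^\varepsilon(r,x)\,d\mu,\qquad \hat L_\varepsilon=B^\varepsilon+vS^\varepsilon_\xi. \tag{2.4}$$

Apply (2.4) to the arcs $r\mapsto b+cr$ with $b,c$ rational, and differentiate with respect to Lebesgue measure. The singular term disappears. Thus, for almost every $t$, the function $(b,c)\mapsto\hat L_\varepsilon(t,b+ct,c)$ is convex on the rationals. By continuity, $\hat L_\varepsilon(t,\cdot,\cdot)$ is convex.

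*Step 3: passage to the limit.* Fix a compact interval $J$. Choose a summable $\beta(t)$ with $|B^\varepsilon(t,\cdot,\pm1)|\le\beta(t)$ on $J$ for all $\varepsilon$. The convex functions $f_\pm=\hat L_\varepsilon(t,\cdot,\pm1)$ satisfy $|f_++f_-|\le2\beta$ on $J$. Each lies below its chord, so $f_+$ is within $4\beta$ of its chord.

Since $S$ is locally bounded, the means of $f_+=B^\varepsilon(t,\cdot,1)+S_\xi^\varepsilon$ over the two halves of $J$ are bounded by $\beta+C$. This bounds the chord. Consequently

$$|S^\varepsilon_\xi(t,\xi)|\le C(1+\beta(t))\qquad(\xi\in J),$$

with $C$ independent of $\varepsilon$.

For almost every $t$, therefore, $S(t,\cdot)$ is locally Lipschitz, and $S_\xi^\varepsilon(t,\xi)$ converges for almost every $\xi$. The convex functions $\hat L_\varepsilon(t,\cdot,\cdot)$ then converge on a dense set, and hence locally uniformly [9, Theorem 10.8]. Their limit $\hat L$ is a convex Carathéodory integrand. Dominated convergence in (2.4) gives

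$$\Psi_{0,T}(x)=\int_0^T\hat L(t,x,\dot x)\,dt+\int_{(0,T]}g(t,x)\,d\mu.$$

Finally, $\Phi-\Psi_{0,T}$ is the sum of the convex endpoint terms in Proposition 1. We include these as atoms at $0$ and $T$. ∎

## 3. Polynomial verification functions

Fix $x\in\mathcal A$ satisfying (1.5), and put $\sigma=\delta/5$. Every constant in this section depends only on the quantities listed in Theorem 2, and not on $x$.

Let

$$E(t,h,k)=L(t,x+h,\dot x+k)-L(t,x,\dot x)-\langle L_x,h\rangle-\langle L_v,k\rangle,$$

with the derivatives evaluated along $x$. Let $E_0(h)$ and $E_T(h)$ be the corresponding first order remainders of $l_0$ at $x(0)$ and of $l_T$ at $x(T)$. Then (1.5) reads

$$E_0(h(0))+E_T(h(T))+\int_0^TE(t,h,\dot h)\,dt\ge5\sigma\|h\|^2\qquad(x+h\in\mathcal A_\rho). \tag{3.1}$$

We say that a function $r(t,h)$ *has margin $c$* if

$$E(t,h,k)+r_t(t,h)+\langle r_h(t,h),k\rangle\ge c(|h|^2+|k|^2), \tag{3.2}$$

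$$E_0(h)+r(0,h)\ge c|h|^2,\qquad E_T(h)-r(T,h)\ge c|h|^2. \tag{3.3}$$

Here (3.2) is required for almost every $t$ and all $(h,k)$ with $(x(t)+h,\dot x(t)+k)\in X\times V$. In (3.3) we require $x(0)+h\in X$ and $x(T)+h\in X$, respectively.

**PROPOSITION 2.** *There is a degree $d$, independent of $x$, and a function $r$ of margin $\sigma$ that is a polynomial in $h$ of degree at most $d$. Its coefficients are Lipschitz in $t$, and it has no constant or linear terms.*

**Proof.** We construct one function for small $h$ and another for large $h$, join them, and approximate the result by a polynomial.

*Step 1: the Weierstrass condition.* Replace $\dot x$ by a constant $v\in V_\rho$ on $[t,t+\varepsilon]$, keeping $x(0)$ and all other velocities unchanged. The displacement is $O(\varepsilon)$, so the rest of the interval and the endpoints contribute $O(\varepsilon^2)$ to (3.1). Divide by $\varepsilon$. At every Lebesgue point $t$ of $\dot x$ we obtain

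$$E(t,0,k)\ge5\sigma|k|^2\qquad(\dot x(t)+k\in V_\rho). \tag{3.4}$$

In particular, $\frac12L_{vv}\ge5\sigma I$ along $x$.

*Step 2: small $h$.* Let $E^2,E_0^2,E_T^2$ be the quadratic Taylor parts of $E,E_0,E_T$. By scaling, (3.1) holds for them for every Lipschitz $h$. Let $Q(t,h_*)$ be the infimum of

$$\int_t^T\big[E^2(s,h,\dot h)-4\sigma(|h|^2+|\dot h|^2)\big]\,ds+E^2_T(h(T))-4\sigma|h(T)|^2 \tag{3.5}$$

over Lipschitz arcs with $h(t)=h_*$. The constant arc gives $Q\le C|h_*|^2$. Prolonging any competitor to $[0,t]$ by a constant, and using (3.1), gives $Q\ge-C|h_*|^2$.

The integrand in (3.5) is uniformly convex in $\dot h$. On the interval where its Riccati equation, started at $T$, has a solution $W$, completion of squares gives $Q(t,h)=\langle W(t)h,h\rangle$. The bounds on $Q$ prevent blow-up. Hence $W$ exists on $[0,T]$, and $|W|+|\dot W|\le C$. The function $Q$ satisfies (3.2) and (3.3) with $c=4\sigma$ and with the quadratic parts in place of $E,E_0,E_T$.

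Choose $k_0>0$ so that all three Taylor errors are at most $\sigma(|h|^2+|k|^2)$ when $|h|,|k|\le k_0$. For $|k|\ge k_0$, (3.4) gives

$$E+Q_t+\langle Q_h,k\rangle\ge5\sigma|k|^2-C|h|.$$

It follows that $Q$ has margin $3\sigma$ on a ball $|h|\le h_0$, with $h_0>0$ independent of $x$.

*Step 3: large $h$.* For $\xi\in X_\rho$, define $U(t,\xi)$ as the infimum of (3.5) with $E,E_T$ in place of their quadratic parts. The infimum is now over $h=y-x$, where $y(t)=\xi$ and $(y,\dot y)\in X_\rho\times V_\rho$.

This function is bounded. For $|\xi-x(t)|\le\rho$, constant displacements are admissible both before and after time $t$. As in Step 2, we conclude that

$$|U(t,\xi)|\le C|\xi-x(t)|^2. \tag{3.6}$$

We claim that $U$ is $C$-Lipschitz on $[0,T]\times X_{\rho/4}$. Let $\xi\in X_{\rho/2}$ and $0<|\xi'-\xi|\le\rho/2$. Then $\xi'=(1-\lambda)\xi+\lambda c$ with $\lambda=2|\xi'-\xi|/\rho$ and some $c\in X_\rho$. If $y$ is a competitor from $\xi$, then $(1-\lambda)y+\lambda c$ is a competitor from $\xi'$, because $0\in V$. The two costs differ by at most $C\lambda$. This proves the bound in $\xi$.

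For $s<t$, remaining at $\xi$ during $[s,t]$ gives $U(s,\xi)\le U(t,\xi)+C(t-s)$. Conversely, any competitor moves at most $C(t-s)$ during $[s,t]$. The bound in $\xi$ then gives the reverse estimate when $t-s$ is small, which proves the claim.

The principle of optimality, applied along straight lines, now gives

$$E(t,h,k)+U_t(t,\xi)+\langle U_\xi(t,\xi),v\rangle\ge4\sigma(|h|^2+|k|^2) \tag{3.7}$$

for almost every $(t,\xi)\in[0,T]\times X_{\rho/4}$ and all $v\in V$, where $h=\xi-x(t)$ and $k=v-\dot x(t)$. By (3.1) and the definition of $U$, the endpoint inequalities also hold with $4\sigma$.

Mollify $U$ in $\xi$ at a scale $\varepsilon<\rho/8$. Multiply by a fixed smooth cutoff that equals $1$ near $X$ and is supported in $X_{\rho/8}$. Call the result $U^\varepsilon$, and put $\tilde U(t,h)=U^\varepsilon(t,x(t)+h)$.

On $X$, mollification introduces errors of at most $C\varepsilon$ in (3.6), (3.7) and the endpoint inequalities. Given $h_1>0$, take $C\varepsilon\le\sigma h_1^2$. Then on the region $|h|\ge h_1$, the function $\tilde U$ has margin $3\sigma$ and satisfies $|Q-\tilde U|\le C_1|h|^2$. The constant $C_1$ does not depend on $h_1$.

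*Step 4: joining.* Take $\log(h_0/h_1)$ so large that there is a smooth function $\chi$ with values in $[0,1]$ such that

$$\chi=1\ \text{ for }|h|\le h_1,\qquad\chi=0\ \text{ for }|h|\ge h_0,\qquad|\nabla\chi(h)|\le\frac{\sigma}{C_1|h|}.$$

Put $r^0=\chi Q+(1-\chi)\tilde U$. Besides a convex combination of the inequalities for $Q$ and $\tilde U$, (3.2) contains only the term $(Q-\tilde U)\langle\nabla\chi,k\rangle$. Its size is at most $\sigma|h||k|$, so $r^0$ has margin $2\sigma$.

On a fixed cube containing $X-X$, each $h$-derivative of $r^0$ and of $r_t^0$ is bounded independently of $x$ and $t$. Both functions vanish, with their gradients, at $h=0$.

*Step 5: approximation.* The Bernstein operators of the cube are linear, and they converge to the identity pointwise on $C^2$. By the uniform boundedness principle, the convergence is uniform on compact subsets of $C^2$, and hence on bounded subsets of $C^3$.

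Apply one of these operators to $r^0(t,\cdot)$, discard the constant and linear terms, and call the result $r$. This operation commutes with differentiation in $t$. Given $\varepsilon'>0$, a degree independent of $x$ therefore ensures

$$|r-r^0|+|r_t-r_t^0|\le\varepsilon'|h|^2,\qquad|r_h-r^0_h|\le\varepsilon'|h|.$$

With $\varepsilon'=\sigma/2$, the function $r$ has margin $\sigma$. ∎

**Proof of Theorem 2.** Write

$$r(t,\xi-x(t))=c(t)+\langle\eta(t),\zeta(\xi)\rangle, \tag{3.8}$$

where $c$ and $\eta$ are Lipschitz. Suppose $\Phi_d(z)<\infty$, and put $y=Pz$. For almost every $t$, integrate (3.2) against a measure attaining $L_d(t,z(t),\dot z(t))$ in (1.4). Jensen's inequality, applied on the right, gives

$$L_d(t,z,\dot z)-L(t,x,\dot x)-\langle L_x,y-x\rangle-\langle L_v,\dot y-\dot x\rangle+\frac d{dt}\big(c+\langle\eta,z\rangle\big)\ge\sigma(|y-x|^2+|\dot y-\dot x|^2).$$

Treat (3.3) in the same way, with measures attaining $l_d(z(0),z(T))$. Integrate in $t$ and add. The terms involving $c$ and $\eta$ cancel, leaving (1.6). Point masses give $\Phi_d(\zeta(x))\le\Phi(x)$, so equality holds at $\zeta(x)$. ∎

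**Proof of Corollary 1.** Strong convexity gives (1.5) at every $x\in\mathcal A$ with the same $\delta$, and (1.7) follows.

For the duality statement we use [10, Theorem 1(a)]. For a convex problem of Bolza, it asserts that the primal infimum is attained and equals the negative of the dual infimum under two conditions. First, for each $p$ the Lagrangian must majorize some $\langle z,s(t)\rangle+\langle w,p\rangle-\alpha(t)$ with $s,\alpha$ summable. Second, the domain of the dual endpoint function and the set of weakly attainable dual endpoint pairs must have a common relative interior point.

Here $L_d$ is bounded on a fixed nonempty compact domain. This gives the first condition, as well as the standing summability assumptions of [10]. Since $m_d$ and $M_d$ are finite, both sets in the second condition are the whole space. ∎

**Proof of Corollary 2.** All sufficiently small Lipschitz variations of $x$ lie in $\mathcal A_\rho$, so $\Phi'(x)=0$. The assertions about $\Phi_d$ now follow from (1.6).

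By the du Bois-Reymond lemma, $p=L_v(t,x,\dot x)$ agrees almost everywhere with a Lipschitz arc satisfying

$$\dot p=L_x,\qquad p(0)=\nabla l_0(x(0)),\qquad p(T)=-\nabla l_T(x(T)).$$

Put $\pi=P^*p-\eta$, with $\eta$ as in (3.8). Inequalities (3.2) and (3.3) say that the maxima defining $M_d(t,\pi,\dot\pi)$ and $m_d(\pi(0),\pi(T))$ are attained along $x$. Adding the attained values gives $\Phi^d(\pi)=-\Phi(x)$. By weak duality, $\pi$ minimizes $\Phi^d$. ∎

## 4. Functionals without a convex representation

In a convex representation, the past and future of an arc interact only through finitely many numbers. One may therefore average several arcs with one set of weights before a given time and with another set afterwards, provided those numbers have the same averages. We construct a convex functional for which some such splice always violates Jensen's inequality.

Fix $N$, and put $s=4N+11$ and $I=\{0,\dots,s-1\}^s$. Number the coordinates from $0$ to $s-1$. A *$k$-row* is a subset of $I$ obtained by letting the $k$th coordinate vary and fixing the others.

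**LEMMA 2.** *There are functions $b_0,\dots,b_{s-1}$ on $I$ and a number $\beta>0$ with the following property. For any vectors $Z_i\in R^{2N+4}$, $i\in I$, there are an index $k$ and probability vectors $\lambda,\lambda'$ on one $k$-row such that*

$$\sum_i(\lambda_i-\lambda_i')Z_i=0,\qquad\sum_i(\lambda_i-\lambda'_i)b_k(i)\ge2\beta. \tag{4.1}$$

**Proof.** Consider the arrays $b=(b_k(i))\in R^{s^{s+1}}$ for which, for some choice of the $Z_i$, each $b_k$ is an affine function of $Z_i$ on each $k$-row. There are $s^s$ points and $s^s$ rows. These arrays therefore form the image of a polynomial map in at most $2(2N+5)s^s<s^{s+1}$ variables, so they lie in a proper algebraic subset. Choose $b$ outside that subset, at distance $\beta>0$ in the maximum norm.

Given the $Z_i$, there must be a $k$-row on which $b_k$ has distance at least $\beta$ from the affine functions of $Z_i$. By duality there are weights $d_i$ on this row with

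$$\sum|d_i|=1,\qquad\sum d_i=0,\qquad\sum d_iZ_i=0,\qquad\sum d_ib_k(i)\ge\beta.$$

Take $\lambda=2d^+$ and $\lambda'=2d^-$. ∎

**PROPOSITION 3.** *There exist $L\in C^\infty(R\times R^2\times R^2)$ vanishing for $t\notin[-\frac12,\frac32]$, a number $\beta>0$, and a set $\mathcal T$ of arcs vanishing outside $[-1,2]$ with $|x|,|\dot x|\le1$, such that:*

(a) *$\Phi=\int L\,dt$ is convex on the Lipschitz arcs.*

(b) *On any compact time interval containing $[-1,2]$, no functional $\Psi$ with $|\Psi-\Phi|\le\beta/4$ on $\mathcal T$ has a convex representation on $\mathcal T$ with $N$ extra states.*

**Proof.** *Step 1: a family of quadratic forms.* For $j=0,\dots,s-1$, let $q_j$ be the quadratic form on $R^2$ with

$$q_j(\cos\theta,\sin\theta)=\sin(2\theta-j\pi/s).$$

Put $\kappa=1/\sin(\pi/2s)$. As a function of $\phi=2\theta$, the sum $\sum_j|q_j|$ has period $\pi/s$, and it equals $\kappa\cos(\phi-\pi/2s)$ on $[0,\pi/s]$. Its maximum is $\kappa$, and no $q_j$ vanishes where the maximum is attained. By compactness there is $\gamma>0$ with

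$$\sum_j\max\{|q_j(h)|,\gamma|h|^2\}\le\kappa|h|^2\qquad(h\in R^2). \tag{4.2}$$

For $k=0,\dots,s-1$, let $e_k$ be the unit vector with $2\theta=(k+\frac12)\pi/s$. The sign $\tau_{kj}$ of $q_j(e_k)$ is $+1$ for $j\le k$ and $-1$ for $j>k$, so the matrix $(\tau_{kj})$ is invertible. Also $\sum_j\tau_{kj}q_j(e_k)=\kappa$. Consequently

$$\sum_j\tau_{kj}q_j-\kappa|\cdot|^2\quad\text{is affine on every line parallel to }e_k. \tag{4.3}$$

For $i\in I$, put $\xi_i=\sum_ki_kr_ke_k$. Choose the $r_k>0$ small and decreasing so rapidly that these points are distinct and $|\xi_i|\le\frac14$. Take $b$ and $\beta$ from Lemma 2, and choose $u_j\in C_c^\infty(R^2)$ with

$$\sum_j\tau_{kj}u_j(\xi_i)=b_k(i)\qquad\text{for all }k,i. \tag{4.4}$$

Multiplying $u$, $b$ and $\beta$ by a small positive number, we may assume $\frac12|D^2u_j|\le\gamma$ everywhere.

Define $f_j=q_j+u_j$ and $f_{s+j}=q_j-u_j$. Since $|a+c|+|a-c|=2\max(|a|,|c|)$, (4.2) gives

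$$\sum_{\alpha=0}^{2s-1}\tfrac12\big|D^2f_\alpha(\xi)[h,h]\big|\le2\kappa|h|^2\qquad\text{for all }\xi,h. \tag{4.5}$$

*Step 2: the Lagrangian.* Take disjoint closed intervals $I_\alpha$, lying in $(0,\frac12)$ for $\alpha<s$ and in $(\frac12,1)$ for $\alpha\ge s$. Let $w_\alpha\ge0$ be smooth, supported in $I_\alpha$, with integral $1$.

For $0<\varepsilon<\frac12$, let $w$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$, and supported in $[-\varepsilon,1+\varepsilon]$. Let $\psi$ be smooth, convex and nondecreasing, with $\psi=0$ on $(-\infty,2]$ and $\psi'(y)\ge y-3$. With positive parameters $A,K,\eta$, set

$$L=w(t)\Big[(2\kappa+\varepsilon)|x|^2+K|v|^2+\psi(|x|^2+A|v|^2)\Big]+\sum_\alpha w_\alpha(t)\sqrt{\varepsilon^2+\Big(\frac{v_1}{\eta}-f_\alpha(x)\Big)^2}. \tag{4.6}$$

We shall choose $\varepsilon$ first, then $A$ and $K$, and finally $\eta$.

*Step 3: convexity.* We estimate half the second variation at a Lipschitz arc $x$ in a Lipschitz direction $h$. The bracket in (4.6) is jointly convex, so times outside $[0,1]$ contribute a nonnegative amount.

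Let $h_*$ be a value of $h$ on $[0,1]$ of least norm. Let $a$ and $c$ be the $L^2(0,1)$ norms of $\dot h$ and $\dot x$. The bracket contributes at least

$$\big(2\kappa+\varepsilon+(Ac^2-3)_+\big)|h_*|^2+Ka^2.$$

The function $y\mapsto\sqrt{\varepsilon^2+y^2}$ is convex and $1$-Lipschitz. The sum in (4.6) therefore contributes at least

$$-\sum_\alpha\int w_\alpha\,\tfrac12\big|D^2f_\alpha(x(t))[h(t),h(t)]\big|\,dt.$$

On $[0,1]$ we have $|x(t)-x(0)|\le c$ and $|h(t)-h_*|\le a$. Each $D^2f_\alpha$ is bounded and Lipschitz. By (4.5) at $x(0)$, the last expression is at least

$$-2\kappa|h_*|^2-C\big(c|h_*|^2+a|h_*|+a^2\big),$$

where $C$ depends only on the $f_\alpha$.

Choose $A$ so that $Cc\le\varepsilon/2+(Ac^2-3)_+$ for all $c\ge0$, and take $K\ge C+C^2/(2\varepsilon)$. The second variation is then nonnegative. This proves (a) for every $\eta$.

*Step 4: test arcs.* Define $x_i$ by $x_i(\frac12)=\xi_i$, with velocity $(\eta f_\alpha(\xi_i),0)$ on $I_\alpha$ and velocity $0$ elsewhere in $[-\frac12,\frac32]$. Continue it affinely to the value $0$ at $t=-1$ and $t=2$, and by $0$ beyond.

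Let $\lambda,\lambda'$ be probability vectors on one $k$-row with a common barycenter $\xi=\sum\lambda_i\xi_i=\sum\lambda_i'\xi_i$. Let $x_{\lambda\lambda'}$ be the arc equal to $\sum\lambda_ix_i$ before time $\frac12$ and to $\sum\lambda'_ix_i$ afterwards. Let $\mathcal T$ be the set of all these arcs. It contains each $x_i$, and for small $\eta$ its members satisfy $|x|,|\dot x|\le1$.

Write $J_\lambda f=\sum\lambda_if(\xi_i)-f(\xi)$. On $[-\frac12,\frac32]$, the arc $x_{\lambda\lambda'}$ has position $\xi+O(\eta)$ and velocity $O(\eta)$. Hence

$$\Phi(x_{\lambda\lambda'})=2\kappa|\xi|^2+\sum_j|J_\lambda(q_j+u_j)|+\sum_j|J_{\lambda'}(q_j-u_j)|+\text{error}. \tag{4.7}$$

Uniformly on $\mathcal T$, the error is at most $C_s\varepsilon+o(1)$ in absolute value as $\eta\to0$, where $C_s$ depends only on $s$. Choose $\varepsilon$, and at the end $\eta$, to make it at most $\beta/2$. In particular, $\Phi(x_i)$ is within $\beta/2$ of $2\kappa|\xi_i|^2$.

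In (4.7), bound each absolute value below by $\tau_{kj}$ times its argument. Then (4.3) and (4.4) yield

$$\Phi(x_{\lambda\lambda'})-\sum_i\lambda'_i\Phi(x_i)\ \ge\ \sum_i(\lambda_i-\lambda_i')\big(\kappa|\xi_i|^2+b_k(i)\big)-\beta. \tag{4.8}$$

*Step 5: the splice.* Suppose that $\Psi$ as in (b) has a representation $(\tilde l,\tilde L)$ on a time interval starting at $t_0$. Choose arcs $z_i$ with

$$\Phi_{\tilde l,\tilde L}(x_i,z_i)\le\Psi(x_i)+\beta/4.$$

Split the left side as $c_i+c_i'$, where $c_i$ is the integral over $[t_0,\frac12]$ and $c_i'$ is the remaining integral plus the endpoint cost. Both numbers are finite. Apply Lemma 2 to

$$Z_i=\big(\xi_i,\ |\xi_i|^2,\ z_i(t_0),\ z_i(\tfrac12),\ c_i\big)\in R^{2N+4}.$$

With the resulting $\lambda,\lambda'$, splice the averages of the $z_i$ at time $\frac12$, as was done for the $x_i$. By (4.1), the spliced pair is continuous, and both of its endpoints are $\lambda'$-averages of the endpoints of the $(x_i,z_i)$. Joint convexity gives

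$$\Psi(x_{\lambda\lambda'})\le\sum\lambda_ic_i+\sum\lambda_i'c_i'=\sum\lambda_i'(c_i+c'_i)\le\sum\lambda'_i\Psi(x_i)+\beta/4.$$

But (4.1) and (4.8) give $\Psi(x_{\lambda\lambda'})\ge\sum\lambda_i'\Psi(x_i)+\beta/2$. This contradiction proves (b). ∎

**Proof of Theorem 3.** For $n>2$, let the Lagrangian of Proposition 3 ignore the additional coordinates, and take these to be zero on the test arcs.

Choose disjoint closed intervals $J_N\subset(0,T)$, of lengths at most $1$, accumulating only at $T$. Translate time, and contract time and space by a common factor, to place the $N$th example in $J_N$. This gives a Lagrangian $L_N$ supported in $J_N$ and a set $\mathcal T_N\subset\mathcal B$ of test arcs vanishing outside $J_N$. Representability is unaffected by these changes, by positive multiples, and by additive constants.

For (a), take $L_N+\omega(|x|^2+|v|^2)$ with a constant $\omega>0$. The functional is strongly convex, and Proposition 3(b) applies if $\omega$ is small.

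For (b), choose $\varepsilon_N>0$ so that $\varepsilon_NL_N$ has $C^N$ norm at most $2^{-N}$ where $|x|,|v|\le N$. Put

$$L=\sum_N\varepsilon_NL_N+\omega(t)(|x|^2+|v|^2),$$

where $\omega$ is smooth on $[0,T]$ and positive on $[0,T)$. Then $L$ is smooth and $\Phi$ is strictly convex.

On $\mathcal T_N$, the times outside $J_N$ contribute a constant. We may choose $\omega$ as small as we please on each $J_N$, by summing bump functions with small coefficients. Proposition 3(b) then excludes $N$ extra states for every $N$. ∎

## 5. Fixed endpoints and multiple integrals

Both positive results have versions for problems of Lagrange, where $l_0=l_T=0$ and the endpoints $x(0)=a$, $x(T)=b$ are prescribed.

Suppose $n=1$, $L$ is Carathéodory, and $\Phi$ is convex only on the Lipschitz arcs with these endpoints. In Proposition 1, require past lines to start at $a$ and future lines to end at $b$. The same proof produces $S$ on $(0,T)\times R$ for which (2.1) is convex whenever $0<s<t<T$. Theorem 1 then applies to each $\Psi_{s,t}$.

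For Theorem 2 we have the following reduction.

**PROPOSITION 4.** *Assume* (S), *with $l_0=l_T=0$. Suppose $x\in\mathcal A$ has endpoints $a,b$ and satisfies* (1.5) *for those $y$ with the same endpoints. Then* (1.5) *holds for all $y$, with $\delta/2$ and $\rho/2$ in place of $\delta$ and $\rho$, once we set $l_0=K|\cdot-a|^2$ and $l_T=K|\cdot-b|^2$. The constant $K$ is independent of $x$.*

**Proof.** Let $D(h)=\int E(t,h,\dot h)\,dt$. Boundedness of the second derivatives gives

$$|D(h)-D(h')|\le C\|h-h'\|(\|h\|+\|h'\|).$$

Given $x+h\in\mathcal A_{\rho/2}$, let $e$ be the affine arc with the same endpoints as $h$, and put $c^2=|h(0)|^2+|h(T)|^2$. If $c$ is below a fixed threshold, then $x+h-e\in\mathcal A_\rho$, and

$$D(h)\ge\delta\|h-e\|^2-Cc(\|h\|+c)\ge\tfrac\delta2\|h\|^2-Kc^2.$$

Above the threshold, the same lower bound holds for large $K$, because $D(h)$ and $\|h\|$ are bounded. ∎

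Thus (1.6) holds for fixed endpoints as well, with $\delta/10$ in place of $\delta/5$, for arcs $z$ with $z(0)=\zeta(a)$ and $z(T)=\zeta(b)$.

Finally, the reduction of scalar problems to convex integrands can fail when there are two independent variables.

**PROPOSITION 5.** *Let $\Omega\subset R^2$ be a disc, let $F(y)=(-y_2,y_1)$, and let*

$$L(y,u,p)=\tfrac14|p-F(y)|^4-\tfrac12u^2.$$

*Then $\int_\Omega L(y,u,\nabla u)\,dy$ is convex on the Lipschitz functions with any given boundary values. No smooth null Lagrangian can be added to $L$ to make it convex in $(u,p)$.*

**Proof.** Put $w=\nabla u-F$, so that $\operatorname{curl}w=-2$. For Lipschitz $h$ vanishing on $\partial\Omega$, integration by parts gives

$$\int h\,(w_1\partial_2h-w_2\partial_1h)=-\int h^2.$$

The Cauchy–Schwarz inequality then yields $\int|w|^2|\nabla h|^2\ge\int h^2$. The second variation is at least $\int(|w|^2|\nabla h|^2-h^2)$, so it is nonnegative.

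A smooth null Lagrangian has the form $a(y,u)+\langle b(y,u),p\rangle$ with $a_u=\operatorname{div}_yb$. At $p=F(y)$ we have $L_{pp}=0$, so convexity of the sum forces $b_u\equiv0$. Then $a_{uu}\equiv0$, and the second derivative of the sum in $u$ is $-1$, a contradiction. ∎
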